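\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title{Planning Beyond Exponential Utilities\\ Without Compounding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a dynamic program remember in order to optimize an arbitrary utility of the return? Exact backward induction on the original states is confined to linear and exponential utilities. Other objectives, such as threshold probabilities and quantiles, are handled by compressing a function of the accumulated reward after each Bellman update. The known guarantees require a representation that is polynomial in the horizon or in the range of the return. We prove that this cost can be avoided. For every bounded nondecreasing utility, one deterministic backward pass computes the optimal values and a policy to accuracy $\eps$, while storing $\eps^{-4}\,\mathrm{polylog}(\Delta/\eps\delta)$ numbers per state. Here $\Delta$ bounds the return and $\delta$ is the resolution at which it is measured. Neither the error nor the size of the representation depends on the number of updates. This gives an approximation scheme for all optimal quantiles whose running time is nearly linear in the size of the model, and a fixed-size version of Q-learning for these objectives.
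\end{abstract}

\section{Introduction}

Dynamic Programming (DP) solves a Markov Decision Process (MDP) by summarizing the whole future of a state in one number. Marthe, Garivier and Vernade~\cite{marthe23} determined how far this idea reaches. Among continuous functionals of the return, backward induction optimizes only the mean and the exponential utilities, even if it carries entire distributions as in Distributional Reinforcement Learning (DistRL)~\cite{bdr}. The probability of meeting a target, the quantiles and all other utilities must be approximated.

Approximation has its own cost. A distribution, or a function of the accumulated reward, is projected on a parametric family after every update, and the projection errors add up. With $N$ quantiles and horizon $H$, the evaluation bound of~\cite{marthe23} is $H$ times the error of a single projection. For a fixed policy there is a remedy: moments can be propagated with no projection at all~\cite{rowland19,bringas26}. This remedy does not extend to planning for a general utility, because the moments of two functions do not determine those of their maximum.

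This leaves two questions:
\begin{itemize}
\item[(i)] Must errors compound when DP optimizes a utility that is not exponential?
\item[(ii)] Can a learner that makes an unlimited number of updates keep a summary of fixed size?
\end{itemize}

We answer no to the first question and yes to the second. Our main result (Theorem~\ref{th:main}) is a backward recursion that optimizes any bounded nondecreasing utility with a summary whose size does not depend on the number of updates. With bounded integer rewards and a fixed accuracy, the number of parameters per state drops from order $H$ to $\mathrm{polylog}\,H$. No assumption of smoothness, concavity or mixing is made. Rounding down to step functions, however adaptively it is done, cannot achieve this (Proposition~\ref{prop:steps}). The answer to question (ii) follows in Corollary~\ref{cor:q}.

\section{Background}

\subsection{Planning with accumulated rewards}

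We include the time step in the state. An MDP $\MM$ then has states $x=1,2,\dots$, numbered so that every transition leads to a smaller state. A state is either terminal or has finitely many actions. Action $a$ produces a reward and a next state $(R,X^+)$ from a finitely supported law, with expectation $\E_{x,a}$. We write $|\MM|$ for the total number of transitions of positive probability, which is the cost of classical backward induction. The \emph{return} $Z$ is the sum of the rewards until termination. We assume that $|Z|\le\Delta$ from every state and under every policy.

The utility $f$ is the cumulative distribution function (CDF) of a law on $[-\Delta,\Delta]$, given through its quantiles. Every bounded, nondecreasing, right-continuous utility takes this form on the range of the return, after rescaling it and slightly increasing $\Delta$. The optimal value
\[
V_x(c)=\sup_\pi \E^\pi_x\, f(c+Z)
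\]
is taken over all history-dependent policies. It is a function of the accumulated reward $c$, called the \emph{stock}~\cite{bauerle14,pires25}. It equals $f$ at terminal states, and elsewhere it satisfies
\begin{equation}\label{eq:bellman}
V_x=(\TT V)_x,\qquad (\TT V)_x(c)=\max_a\E_{x,a}\,V_{X^+}(c+R).
\end{equation}
For $f=\one_{[0,\infty)}$ we get $V_x(-b)=\sup_\pi\PP^\pi_x(Z\ge b)$, which encodes all optimal threshold probabilities and all optimal quantiles. Deciding the exact threshold problem is PSPACE-complete~\cite{haase15}.

\subsection{The cost of compression}

There are two standard ways to make \eqref{eq:bellman} finite. The first puts the stock on a grid. Resolving returns to within $\delta$ then takes at least of order $\Delta/\delta$ points, and $\Delta$ typically grows linearly with $H$. The second rounds the values to multiples of $1/N$, so that each function has $N$ steps. This is a quantile projection, and it loses up to $1/N$ per update. It therefore uses $N=H/\eps$ steps for accuracy $\eps$; see~\cite{halman14,hau25} for methods of this type.

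\section{Policy Evaluation}\label{sec:eval}

Rounding downward produces a lower bound that a greedy policy is sure to achieve. With step functions, this guarantee has a polynomial price even when there is a single action.

\begin{proposition}\label{prop:steps}
Consider a chain of $H$ independent uniform rewards in $\{-1,1\}$. Let $F_1,\dots,F_{H+1}$ be nondecreasing step functions with values in $[0,1]$ and at most $N$ jumps, such that $F_{H+1}=\one_{[0,\infty)}$ and $F_h\le\E F_{h+1}(\cdot+R)$. If $F_1(1)\ge1/4$, then $N=\Omega(H^{1/4})$.
\end{proposition}

The true value at stock $1$ is at least $1/2$, so the bound applies already at constant accuracy. All proofs are given in the appendices.

We will use instead two spaces that are invariant under mixtures and translations: polynomials, and trigonometric polynomials of a given period. They correspond to the Bellman closed families of moments and of complex exponential moments~\cite{rowland19,marthe23}. We use them locally and at many scales.

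\paragraph{Parameters.}
Let $1/\eps\ge2$ be an integer and let $0<\delta\le\Delta$. For a large absolute constant $C_0$, set
\begin{equation}\label{eq:param}
m=\Big\lceil C_0\log\frac{\Delta}{\eps\delta}\Big\rceil,\quad
\theta=\frac{\eps}{m^3},\quad w=\frac1{m^5},\quad \tau=\frac1{m^6},\quad
\eta=\frac{\theta^3\tau^2}{m^2}=\frac{\eps^3}{m^{23}},\quad \zeta_x=\frac{\eta}{x^2}.
\end{equation}
The \emph{scales} are $s_j=\frac{\delta}{3m}(1+\frac1m)^j$ for $0\le j\le J$, where $J$ is the first index with $s_J\ge4\Delta$. The letter $C$ denotes absolute constants that do not depend on $C_0$. By taking $C_0$ large we ensure that $m$ exceeds any required absolute constant, that $J<m^2$, and that $\eta\ge e^{-m/10}$.

\emph{Whenever a scale $j$ is fixed, stocks and rewards are measured in units of $s_j$.}

Let $\sigma(u)=1/(1+e^{-u})$, and define the smoothing operator $Sg(c)=\int g(c-u)\sigma'(u)\,\dd u$. For a CDF $M$ we have $SM(c)=\int\sigma(c-t)\,\dd M(t)$. Since $|\sigma''|\le\sigma'$, we also have $|(SM)''|\le(SM)'$.

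\begin{lemma}[Local representations]\label{lem:local}
There is an integer $K=O(m^2/\eta)$ with the following property. For every CDF $M$ and every $z\in\RR$, there are a polynomial $T_zM$ of degree less than $m$, and a trigonometric polynomial $\Phi_zM$ of period $2m+2$, degree at most $K$ and values in $[0,1]$, such that:
\begin{itemize}
\item[(a)] $SM-4\eta\le T_zM\le\min(SM,\,S\Phi_zM)$ on $[z-1,z+1]$, and the first two derivatives of $SM-T_zM$ are bounded by $C\eta$ on $[z-\frac34,z+\frac34]$;
\item[(b)] $\Phi_zM(c)\le M(c)+\eta+\frac\eta2\cosh\frac{c-z}2$ for all $c\in\RR$.
\end{itemize}
\end{lemma}

Passing from $M$ to these representations loses $O(\eta)$. Propagating them under a fixed action loses nothing.

\section{Planning}

The difficulty is the maximum in \eqref{eq:bellman}. We replace it by an operation on polynomials that makes no error in the two directions needed for the analysis.

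Let $t_i=\frac12\cos\frac{(2i-1)\pi}{2m}$, for $1\le i\le m$, be the Chebyshev nodes of $[-\frac12,\frac12]$. For a function $g$, write
\[
g[c]=\big(g(c+t_i)\big)_{i\le m}\in\RR^m,\qquad \bar g(c)=\frac1m\sum_{i=1}^m g(c+t_i).
\]
Vectors are compared coordinatewise, and $\|\cdot\|$ is the supremum norm.

\begin{definition}[Tilted maximum]
Let $(Q_a)$ be a finite family of polynomials of degree less than $m$. Its \emph{tilted maximum at $z$} is the polynomial $P$ of degree less than $m$ such that
\begin{equation}\label{eq:tilt}
P(z+t_i)+\bar P(z)=\max_a\big\{Q_a(z+t_i)+\bar Q_a(z)\big\},\qquad 1\le i\le m.
\end{equation}
We denote by $a_i$ a maximizer in the $i$-th equation.
\end{definition}

Averaging \eqref{eq:tilt} over $i$ determines $\bar P(z)$, and then $P[z]$. Hence $P$ exists and is unique.

\begin{lemma}\label{lem:tilt}
Let $\rho_a=\overline{(P-Q_a)}(z)$. Then $\rho_a\ge0$, and the following hold whenever $|c-z|\le w$.
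\begin{itemize}
\item Dominance: for every $a$, $\overline{(P-Q_a)}(c)\ge\frac34\rho_a$ and $\|(P-Q_a)[c]\|\le3m\rho_a$.
\item Attainability: for every $i$, $P(c+t_i)\le Q_{a_i}(c+t_i)$.
\end{itemize}
\end{lemma}

Thus $P$ beats every action on average, while at each node some action beats $P$. Plain interpolation of $\max_aQ_a$ has these properties only at $c=z$. The tilt makes them hold on a neighborhood of $z$, so that they survive small rewards.

\begin{definition}[Summary]
A \emph{level} is a multiple of $\theta\tau/4$ in $(0,1)$. The \emph{summary} of a state $x$ consists of a CDF $M_x$ with $1/\eta$ atoms of equal weight, and of at most one \emph{patch} for each scale $j<J$ and each level $\ell$. A patch consists of a center $z$, a polynomial $P$ of degree less than $m$, and $m$ \emph{witnesses} $W_1,\dots,W_m$. The witnesses are trigonometric polynomials of period $2m+2$, degree at most $K$ and values in $[0,1]$.
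\end{definition}

The polynomial $P$ forecasts the smoothed value near $z$. The witness $W_i$ is an unsmoothed value that can be achieved, and it justifies the forecast at the $i$-th node.

\paragraph{Updating a patch.}
Let $B_x=(\TT M)_x$, or $B_x=f$ if $x$ is terminal. Fix a scale, a level and a trial center $z$. Consider an action $a$ and an outcome $(R,X^+)$. If $X^+$ has a patch $(z^+,P^+,W^+)$ of this scale and level, set
\[
\mu=z+R-z^+,\qquad \chi=\min\big\{1,\,(2-2|\mu|/\tau)_+\big\}.
\]
Otherwise set $\mu=\chi=0$. Writing $\E$ for $\E_{x,a}$, define
\begin{align}
p&=\Big(1+\frac{|\E[\chi\mu]|}{\tau}+\frac{\E[\chi\mu^2]}{\tau^2}\Big)^{-1},\label{eq:p}\\
Q_a&=\E\big[p\chi\,P^+(\cdot+R)+(1-p\chi)\,T_z\big(M_{X^+}(\cdot+R)\big)\big],\label{eq:Q}\\
W_{a,i}&=\E\big[p\chi\,W_i^+(\cdot+R)+(1-p\chi)\,\Phi_z\big(M_{X^+}(\cdot+R)\big)\big].\label{eq:W}
\end{align}
Add one more index $\star$, with $Q_\star=T_zB_x$ and $W_{\star,i}=\Phi_zB_x$. At a terminal state it is the only index. Let $P^z$ be the tilted maximum at $z$ of all these polynomials, and let $W_i^z=W_{a_i,i}$.

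\paragraph{Reading a summary.}
To a witness $W$ in a patch of center $z$, associate the function
\[
\widetilde W(c)=W(c)-\eta-\eta\cosh\frac{c-z}{2}.
\]
After converting back to the original units, set
\begin{equation}\label{eq:G}
G_x=\max\big(B_x,\ \max_W\widetilde W\big),\qquad \widehat V_x=\max\big(M_x,\ \max_W\widetilde W\big),
\end{equation}
where $W$ ranges over all witnesses of $x$. Let $\Gamma_x$ consist of the jumps of $B_x$ and, for each patch, of a grid of mesh $\eta/2K$ on $[z-m,z+m]$, in the units of that patch.

\begin{algorithm}[h]
\caption{Planning with patches}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} model $\MM$, utility $f$, tolerances $\eps,\delta$. Replace $f$ by $\eta\lfloor f/\eta\rfloor$.
\For{$x=1,2,\dots$}
\State Compute $B_x$.
\For{each scale $j<J$ and each level $\ell$}
\State Let $U_x=\overline{SB_x}$. Find $z^\circ$ with $|U_x(z^\circ)-\ell|\le\eta$.
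\If{$U_x'(z^\circ)\ge\theta$}
\State Find $z$ with $|z-z^\circ|\le\tau/8$ and $|\overline{P^z}(z)-\ell|\le\zeta_x$.\label{line:root}
\State Store the patch $(z,P^z,W^z_1,\dots,W^z_m)$.
\EndIf
\EndFor
\State Let $M_x$ have the atoms $c_k=\min\{c\in\Gamma_x: G_x(c)\ge k\eta\}$, for $1\le k\le1/\eta$.
\EndFor
\end{algorithmic}
\end{algorithm}

The function $M_x$ is a quantile projection. On its own it could lose $\eta$ at every update, but the witnesses restore what it loses. The next lemma says that the summaries keep their meaning, with constants that do not grow along the recursion.

\begin{lemma}[Invariants]\label{lem:inv}
Line~\ref{line:root} of Algorithm~\ref{alg:main} always has a solution. For every state $x$:
\begin{itemize}
\item[(a)] $\widehat V_x\le M_x+2\eta$ and $|M_x-B_x|\le2\eta$. If $x$ is terminal then $\widehat V_x=f$, and otherwise $G_x\le(\TT\widehat V)_x$.
\end{itemize}
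For every patch $(z,P,W)$ of $x$ and every $c$ with $|c-z|\le w$:
\begin{itemize}
\item[(b)] $\|P[c]-SB_x[c]\|\le Cm\eta$, and the first two derivatives of $\bar P-U_x$ at $c$ are bounded by $Cm^7\eta$;
\item[(c)] $P(c+t_i)\le SW_i(c+t_i)+\eta\cosh\frac{c-z}{\tau}$ for every $i$;
\item[(d)] $P[c]\le SM_x[c]+7\eta$ if $|c-z|\le\tau$.
\end{itemize}
\end{lemma}

We now view \eqref{eq:Q} as a random experiment. After drawing $(R,X^+)$, we \emph{continue} with probability $p\chi$ and set $Y=P^+(\cdot+R)$. Otherwise we \emph{reset} and set $Y=T_z(M_{X^+}(\cdot+R))$. Then $Q_a=\E Y$, and only resets lose accuracy. At a given scale, call a state $x$ \emph{flat at $c$} if $U_x'(c)\le3\theta$.

\begin{lemma}[Probability of a reset]\label{lem:reset}
Fix a patch $(z,P,W)$ of a nonterminal state $x$, an action $a$, and $c$ with $|c-z|\le w$. Let $d=\|(Y-P)[z]\|$ and $\zeta=\zeta_x+\zeta_{X^+}$. Let $q$ be the probability of a reset, and let $\varphi$ be the probability of a reset with $X^+$ flat at $c+R$. Then
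\[
q\le2\varphi+\frac{C}{(\theta\tau)^2}\big(\rho_a+\E d^2+\E\zeta\big).
\]
\end{lemma}

This bound explains why the horizon disappears. Along an optimal trajectory, the forecast behaves like a bounded supermartingale. The terms $\rho_a$ and $\E d^2$ measure its drift and its quadratic variation, and their sums are bounded however long the trajectory is. Where the value is flat, the analysis moves to the next coarser scale, which can happen only $J$ times.

\begin{theorem}\label{th:main}
For every MDP with returns in $[-\Delta,\Delta]$ and every utility $f$ as above, the following hold.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:main} computes the summary of each state from the summaries of its successors. Each summary consists of
\[
N=O\big(\eps^{-4}\log^{37}(\Delta/\eps\delta)\big)
\]
real numbers.
\item[(b)] For every state $x$ and every $c\in\RR$,
\[
V_x(c-\delta)-\eps\;\le\;M_x(c)\;\le\;V_x(c).
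\]
\item[(c)] For every $x$ and $c$, the summaries define a deterministic policy $\pi$ with $\E^\pi_x f(c+Z)\ge M_x(c)$.
\item[(d)] The algorithm uses $|\MM|\log(2|\MM|)\cdot\mathrm{poly}\big(1/\eps,\log(2\Delta/\delta)\big)$ arithmetic operations and evaluations of elementary functions.
\end{itemize}
\end{theorem}

Suppose that the rewards are integers and that $f$ is constant on each $[n,n+1)$. Taking $\delta=1/2$ then removes the horizontal error: $M_x(n+\frac12)$ is within $\eps$ of $V_x(n)$, and the associated policy is $\eps$-optimal. The rewards may be written in binary, since only $\log\Delta$ appears.

The theorem also covers objectives that are not utilities.

\begin{corollary}\label{cor:quant}
Fix an initial state.
\begin{itemize}
\item[(a)] Let $b^*_\alpha=\sup\{b:\sup_\pi\PP^\pi(Z\ge b)\ge1-\alpha\}$ be the optimal $\alpha$-quantile. One run of Algorithm~\ref{alg:main} yields, for every $\alpha\in(0,1-\eps)$, a policy with $\PP(Z\ge b_\alpha^*-\delta)\ge1-\alpha-\eps$.
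\item[(b)] Suppose that some policy satisfies $n$ given constraints $\PP(Z\ge b_k)\ge\alpha_k$, with $|b_k|\le\Delta$ and $\alpha_k\in[0,1]$. With probability at least $0.99$, $O(\eps^{-2}\log 2n)$ runs yield a randomized policy with $\PP(Z\ge b_k-\delta)\ge\alpha_k-4\eps$ for all $k$.
\end{itemize}
\end{corollary}

\section{Q-Learning Monotone Utilities}

We now turn to an unknown episodic model with rewards bounded by $\Delta/H$, and we write the time step $h$ separately again. The natural form of Q-learning updates all stocks at once. It starts from $Q_h(x,a,\cdot)=f$ for $h\le H+1$. When the $n$-th visit to $(h,x,a)$ produces $(r,x^+)$, it sets
\begin{equation}\label{eq:qlearn}
Q_h(x,a,\cdot)\leftarrow\Big(1-\frac1n\Big)Q_h(x,a,\cdot)+\frac1n\max_{a^+}Q_{h+1}(x^+,a^+,\cdot+r).
\end{equation}
Each table entry is rewritten without limit, so a bound that charges a fixed error to every update says nothing here. Theorem~\ref{th:main} still applies.

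\begin{corollary}\label{cor:q}
There is a model-free algorithm that stores $O(N)$ numbers per triple $(h,x,a)$ and maintains functions $M_h(x,a,\cdot)$ such that, after every update and for all $c$,
\[
Q_h(x,a,c-\delta)-\eps\le M_h(x,a,c)\le Q_h(x,a,c).
\]
If every triple is visited infinitely often, the functions $Q_h(x,a,\cdot)$ converge almost surely, and uniformly in $c$, to the optimal action values.
\end{corollary}

\section{Discussions and Related Work}

\paragraph{Evaluation without projections.}
Bellman closedness was introduced by Rowland et al.~\cite{rowland19}. The closest result to ours is due to Bringas Miranda, Garivier and Capp\'e~\cite{bringas26}. They propagate $N$ moments exactly and obtain a Wasserstein error $O(\Delta/N)$. They also show that quantile DP loses an additional factor of the effective horizon. Their results concern a fixed policy, or control for the mean. In Theorem~\ref{th:main} the maximizing action depends on the stock, and the utility may be discontinuous.

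\paragraph{Planning for other functionals.}
Augmenting the state with the stock is classical~\cite{bauerle11,bauerle14}, and it is combined with DistRL in~\cite{pires25}. Quantile objectives also admit a recursion on the risk level~\cite{li22,hau25}. The approximation schemes of Halman et al.~\cite{halman14} round monotone value functions to a precision that shrinks with the horizon. Marthe et al.~\cite{marthe25} avoid augmentation by searching among policies that are optimal for exponential utilities, at the price of a gap to the history-dependent optimum. We know of no earlier planning guarantee in which the representation is polylogarithmic in both $H$ and $\Delta/\delta$.

\paragraph{Origins of the ingredients.}
Averaging a supersolution over shifts is Krylov's technique for Bellman equations~\cite{krylov00}. Keeping achievable value functions at selected points is the principle of point-based value iteration~\cite{pineau03}. Utilities are expanded in complex exponentials in~\cite{li11}. Bounding a sum of variances by the range of the value is standard in sample complexity~\cite{azar13}. The tilted maximum, and the alignment of the patches on their own level sets, appear to be new.

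\paragraph{Discounting.}
With discount factor $\gamma$ and rewards bounded by $(1-\gamma)\Delta$, truncating after $\lceil\log(\Delta/\delta)/(1-\gamma)\rceil$ steps changes the return by at most $\delta$. Theorem~\ref{th:main} applies to the truncated model with rewards $\gamma^hR$. The size of each summary depends on $\gamma$ only through $\log\Delta$.

\paragraph{Limitations.}
The exponents are large and we have not optimized them, so the algorithm is not practical as it stands. We count real numbers and arithmetic operations, and we do not analyze rounding errors. The error is additive, so very small probabilities are not resolved. Monotonicity of $f$ is essential: if $f$ is the indicator of a point, approximating the value of a deterministic chain within $1/3$ decides Subset Sum.

\section{Conclusion}

Exponential utilities are the only continuous objectives that backward induction optimizes exactly. Once a small error is allowed, every bounded monotone utility and every quantile can be optimized in one backward pass, with summaries that do not grow with the number of updates. The accumulation of errors in projected DP is therefore due to the usual representations, and it can be removed even in the presence of a maximum. The best possible power of $1/\eps$ remains open.

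\appendix

\section{Proofs for Policy Evaluation}

\subsection{Proof of Proposition~\ref{prop:steps}}

We may assume that $H$ is large. Let $D_h$ be $1$ plus the sum of the first $h-1$ rewards. The sequence $\E F_h(D_h)$ is nondecreasing and lies in $[1/4,1]$. Let $T=256N^2$, and let $\Sigma$ be a sum of $T$ rewards. For $H/2+1\le h\le H+1-T$, set $g=\E F_{h+T}(\cdot+\Sigma)$. Then $F_h\le g\le V_h$, where $V_h$ is the exact value at step $h$.

Let $I$ be the set of integers in $[-6\sqrt H,6\sqrt H]$ that have the parity of $D_h$. Chebyshev's inequality and $g\le V_h$ give $g(\min I)\le1/16$. The same inequality and $\E g(D_h)\ge1/4$ give $g(\max I)\ge3/16$. Between consecutive points of $I$, the function $g$ increases by at most $\max_s\PP(\Sigma=s)\le T^{-1/2}$.

The set $I$ splits into at most $N+1$ runs on which $F_h$ is constant. At the last point of a run, $g-F_h$ is at least the increase of $g$ along that run. Hence
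\[
\sum_{c\in I}(g-F_h)(c)\ge\frac18-\frac N{\sqrt T}=\frac1{16}.
\]
By Stirling's formula, $D_h$ takes each value in $I$ with probability $\Omega(H^{-1/2})$. Therefore $\E F_{h+T}(D_{h+T})-\E F_h(D_h)=\Omega(H^{-1/2})$. Summing over disjoint blocks of length $T$ gives $H/T=O(\sqrt H)$, which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

\paragraph{The trigonometric polynomial.}
Let $L=2m+2$ and $n=\lceil\pi L/\eta\rceil$. Consider the Jackson kernel proportional to
\[
\left(\frac{\sin(n\pi u/L)}{\sin(\pi u/L)}\right)^{2m},
\]
normalized to have mass one on a period. Its degree is $K=m(n-1)$. The ratio of sines is at least $2n/\pi$ for $|u|\le L/2n$. Its absolute value is at most $L/\eta\le n/\pi$ for $\eta/2\le|u|\le L/2$. The mass outside $[-\eta/2,\eta/2]$ is thus at most $n4^{-m}\le\eta$. Shift the kernel so that this interval becomes $[0,\eta]$.

Let $\Phi_zM$ be the convolution of this kernel with the $L$-periodic function that equals $M$ on $[z-m-1,z+m+1)$. It has values in $[0,1]$. By monotonicity of $M$,
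\[
M(c-\eta)-\eta\le\Phi_zM(c)\le M(c)+\eta\qquad\text{for }|c-z|\le m.
\]
Since $\frac\eta2\cosh\frac m2\ge1$, this proves (b). Since $(SM)'\le1/4$, it also gives, for $|c-z|\le1$,
\[
S\Phi_zM(c)\ge SM(c-\eta)-\eta-2e^{1-m}\ge SM(c)-2\eta.
\]

\paragraph{The polynomial.}
On the strip $|\mathrm{Im}\,u|\le\pi/2$, the function $\sigma$ is holomorphic and bounded by $1$, and so is $SM$. On the complex unit disc around $z$, the Taylor polynomial of $SM$ of degree $m-1$ therefore has error at most $\sum_{k\ge m}(2/\pi)^k\le\eta$. Let $T_zM$ be this Taylor polynomial minus $3\eta$. Then $SM-4\eta\le T_zM\le SM-2\eta$ on $[z-1,z+1]$. Cauchy's estimates bound the derivatives, and (a) follows. \qed

\section{Proof of the main results}

\subsection{Proof of Lemma~\ref{lem:tilt}}

Let $g$ be a polynomial of degree less than $m$. By discrete orthogonality, each of its $m$ Chebyshev coefficients on $[z-\frac12,z+\frac12]$ is at most $2\|g[z]\|$ in absolute value. Markov's inequality on an interval of length one states that $\sup|g'|\le2m^2\sup|g|$. Hence
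\begin{equation}\label{eq:markov}
\|g'[z]\|\le4m^3\|g[z]\|.
\end{equation}
Applying this bound to all derivatives of $g$ and summing the Taylor series gives
\begin{equation}\label{eq:shift}
\|g[c]-g[z]\|\le8m^3|c-z|\,\|g[z]\|\le\frac8{m^2}\|g[z]\|\qquad\text{for }|c-z|\le w.
\end{equation}

Take $g=P-Q_a$. By \eqref{eq:tilt}, the $m$ numbers $g(z+t_i)+\rho_a$ are nonnegative, and their mean is $2\rho_a$. Thus $\rho_a\ge0$ and $\|g[z]\|\le2m\rho_a$. By \eqref{eq:shift}, each coordinate of $g[c]$ differs from that of $g[z]$ by at most $\rho_a/4$. This proves Dominance. If $a=a_i$, then $g(z+t_i)=-\rho_a$, and so $g(c+t_i)\le-\frac34\rho_a\le0$. This proves Attainability. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}

We first record what the choice of $p$ achieves. Let $q=1-p\,\E\chi$ be the probability of a reset, so that $1-p\le q$. Equation~\eqref{eq:p} can be rewritten as
\begin{equation}\label{eq:clock}
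1-p=\frac{|\E[p\chi\mu]|}\tau+\frac{\E[p\chi\mu^2]}{\tau^2}.
\end{equation}
We have $|\mu|\le\tau$ wherever $\chi>0$, and $e^u\le1+u+u^2$ for $|u|\le1$. Therefore
\[
\E[p\chi e^{\pm\mu/\tau}]\le(1-q)+(1-p)\le1,\qquad
\E[p\chi e^{\pm\mu/2}]\le(1-q)+\tau(1-p)\le1-\frac q2.
\]
It follows that, for every real $u$,
\begin{equation}\label{eq:cosh}
\E\Big[p\chi\cosh\frac{u+\mu}\tau\Big]\le\cosh\frac u\tau,\qquad
\E\Big[p\chi\cosh\frac{u+\mu}2\Big]\le\Big(1-\frac q2\Big)\cosh\frac u2.
\end{equation}
We now argue by induction on $x$. Note that $c+R-z^+=c-z+\mu$.

\paragraph{Proof of (b).}
Let $z$ be any trial center. Property (d) at the successors and Lemma~\ref{lem:local}(a) give $Q_a[z]\le SB_x[z]+7\eta$ for every index $a$, including $\star$. By Attainability, $P^z[z]\le SB_x[z]+7\eta$. By Dominance for $\star$, $\overline{P^z}(z)\ge U_x(z)-4\eta$. In particular,
\begin{equation}\label{eq:close}
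|\overline{P^z}(z)-U_x(z)|\le7\eta.
\end{equation}
The vector $SB_x[z]+7\eta-P^z[z]$ is nonnegative and has mean at most $11\eta$. Hence $\|(P^z-T_zB_x)[z]\|\le Cm\eta$. Now (b) follows from \eqref{eq:markov}, \eqref{eq:shift} and Lemma~\ref{lem:local}(a). It implies that $P[c]\in[-1,2]^m$ for $|c-z|\le w$.

\paragraph{Existence of the center.}
Since $|U_x''|\le U_x'$, the function $\log U_x'$ is $1$-Lipschitz. If $U_x'(z^\circ)\ge\theta$, then $U_x'\ge\theta/2$ within distance $\tau/8$ of $z^\circ$. By \eqref{eq:close} and $\theta\tau/16>8\eta$, the function $z\mapsto\overline{P^z}(z)-\ell$ changes sign on this interval.

This function is $(C/\tau)$-Lipschitz. Indeed, by \eqref{eq:tilt} it suffices to check this for the vectors $Q_a[z]$. The weights $\chi$ and $p$ are $(C/\tau)$-Lipschitz in $z$. Where $\chi>0$, the vector $P^+[z+R]$ is bounded by $2$ and its derivative by $8m^3$. Finally, $(T_zM)[z]$ is bounded by $1$, and by Cauchy's estimates its derivative in $z$ is at most $\sum_k(k+1)(2/\pi)^{k+1}2^{-k}\le C$. Bisection therefore solves line~\ref{line:root} in $O(\log(x/\eta))$ steps.

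\paragraph{Proof of (c).}
If $w/2\le|c-z|\le w$, then $\eta\cosh\frac{c-z}\tau\ge\eta\cosh\frac m2\ge4$, and there is nothing to prove. Let $|c-z|\le w/2$. Wherever $\chi>0$ we have $|c+R-z^+|\le w$, so (c) applies at the successor. For the reset terms we use $T_zM\le S\Phi_zM$. The first bound in \eqref{eq:cosh} then gives
\[
Q_a(c+t_i)\le SW_{a,i}(c+t_i)+\eta\cosh\frac{c-z}\tau.
\]
This also holds for $a=\star$. Take $a=a_i$ and use Attainability.

\paragraph{Proof of (a).}
Suppose that $G_x(c)>0$. Then some $c'\in\Gamma_x$ with $c'\le c$ satisfies $G_x(c')\ge G_x(c)-\eta$. Indeed, if $B_x$ attains the maximum in \eqref{eq:G}, take its last jump at or below $c$. If some $\widetilde W$ attains it, then $\eta\cosh\frac{c-z}2<1$, and so $|c-z|<m-1$. Take the preceding grid point. Between $c'$ and $c$ we have $|\widetilde W'|\le2K$, because Bernstein's inequality gives $|W'|\le K$.

It follows that $M_x\ge G_x-2\eta$. Hence $M_x\ge B_x-2\eta$ and $\widehat V_x\le M_x+2\eta$. The definition of the atoms also gives
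\begin{equation}\label{eq:atoms}
M_x(c_k)\le G_x(c_k)\qquad\text{for every }k.
\end{equation}

If $x$ is terminal, Lemma~\ref{lem:local}(b) gives $\widetilde W\le f$, so $G_x=M_x=\widehat V_x=f$. Otherwise, apply $\widetilde W_i^+\le\widehat V_{X^+}$ to the continuing terms of \eqref{eq:W}. Apply Lemma~\ref{lem:local}(b) and $M_{X^+}\le\widehat V_{X^+}$ to the reset terms. With the second bound in \eqref{eq:cosh}, this gives
\[
W_{a,i}(c)\le\E\widehat V_{X^+}(c+R)+\eta+\eta\Big(1-\frac q2+\frac q2\Big)\cosh\frac{c-z}2.
\]
For the index $\star$ we have $\widetilde W\le B_x\le(\TT\widehat V)_x$. Consequently,
\[
G_x\le(\TT\widehat V)_x\le B_x+2\eta,
\]
where the last step uses (a) at the successors. Since $B_x$ is nondecreasing, \eqref{eq:atoms} now gives $M_x\le B_x+2\eta$.

\paragraph{Proof of (d).}
By (a), $W_i\le M_x+3\eta+\eta\cosh\frac{\cdot-z}2$. Since $\int\cosh(u/2)\sigma'(u)\,\dd u=\pi/2$, we get $SW_i\le SM_x+5\eta$ on $[z-1,z+1]$. Combine this with (c) and $\cosh1<2$. \qed

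\subsection{Proof of Lemma~\ref{lem:reset}}

We start with a covering property, valid at every state $x$ and every scale $j<J$:
\begin{equation}\label{eq:cover}
\begin{gathered}
\text{if }U_x'(u)\ge2\theta\text{ and }|U_x(u)-\ell|\le\theta\tau/4,\\
\text{then $x$ has a patch of level $\ell$ centered within $\tau/2$ of $u$.}
\end{gathered}
\end{equation}
Indeed, $U_x$ is increasing, $U_x'\ge\theta$ on $[u-\tau,u+\tau]$, and $|U_x(z^\circ)-U_x(u)|\le3\theta\tau/8$. Thus $|z^\circ-u|\le3\tau/8$, the test of the algorithm succeeds, and the center is within $\tau/2$ of $u$.

Let $\ell$ be the level of the given patch. We bound the two terms in
\begin{equation}\label{eq:split}
q\le\E[1-\chi]+(1-p).
\end{equation}

\paragraph{Missing or distant patches.}
The outcomes for which $X^+$ is flat at $c+R$ contribute at most $\varphi$ to $\E[1-\chi]$. For any other outcome, $U_{X^+}'(z+R)\ge3\theta e^{-w}\ge2\theta$. If in addition $\chi<1$, then \eqref{eq:cover} forces $|U_{X^+}(z+R)-\ell|>\theta\tau/4$.

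A reset has conditional probability at least $1-\chi$. On a reset, $|\bar Y(z)-U_{X^+}(z+R)|\le6\eta$ by Lemmas~\ref{lem:local}(a) and~\ref{lem:inv}(a). For the outcomes under consideration, a reset therefore gives $d\ge|\bar Y(z)-\bar P(z)|\ge\theta\tau/8$. Hence
\begin{equation}\label{eq:far}
\E[1-\chi]\le\varphi+\frac{64\,\E d^2}{(\theta\tau)^2}.
\end{equation}

\paragraph{Nearby patches.}
Let $\beta=\bar P'(z)$ and $g=\overline{Y-P}$. We have $U_x'(z)\ge\theta e^{-\tau}$ and $|U_x''|\le U_x'$. Lemma~\ref{lem:inv}(b) thus gives $\beta\ge\theta/2$, and $|\bar P''|\le2\beta$ on $[z-w,z+w]$.

Suppose that we continue. Then $|\mu|\le\tau$, and $\bar Y(z-\mu)=\overline{P^+}(z^+)$ is within $\zeta$ of $\bar P(z)$, because the two patches have the same level. Taylor's formula and \eqref{eq:shift} give, respectively,
\[
|g(z-\mu)-\beta\mu|\le\beta\mu^2+\zeta,\qquad |g(z)-g(z-\mu)|\le8m^3|\mu|\,d\le d.
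\]
Since $|g(z)|\le d$, we deduce that $|\mu|\le8(d+\zeta)/\theta$. Substituting this back, and using $m^3\tau\le1$ and $\zeta\le1$, we obtain
\begin{equation}\label{eq:near}
\frac{\mu^2}{\tau^2}+\frac{|g(z)-\beta\mu|}{\beta\tau}\le\frac{C(d^2+\zeta)}{(\theta\tau)^2}.
\end{equation}

Next, $\E Y=Q_a$ gives $\E g(z)=-\rho_a$. By the Cauchy--Schwarz inequality,
\[
\big|\E[g(z)\one_{\text{continue}}]\big|\le\rho_a+\E[d\,\one_{\text{reset}}]\le\rho_a+\sqrt{q\,\E d^2}.
\]
Insert this bound and \eqref{eq:near} into \eqref{eq:clock}:
\[
1-p\le\frac{2\rho_a+2\sqrt{q\,\E d^2}}{\theta\tau}+\frac{C(\E d^2+\E\zeta)}{(\theta\tau)^2}
\le\frac q2+\frac{C(\rho_a+\E d^2+\E\zeta)}{(\theta\tau)^2}.
\]
Together with \eqref{eq:split} and \eqref{eq:far}, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Rounding $f$ lowers all values by at most $\eta$. Until the last step of the lower bound, $f$ and $V$ refer to the rounded utility.

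\paragraph{The policy and the upper bound.}
The policy keeps a counter $c$. At a nonterminal state $x$, if $\widehat V_x(c)=M_x(c)>0$, it lowers the counter to the last atom of $M_x$ at or below $c$. Otherwise it leaves the counter unchanged. Call the result $c'$. By \eqref{eq:G}, \eqref{eq:atoms} and Lemma~\ref{lem:inv}(a), in every case
\[
\widehat V_x(c)\le G_x(c')\le(\TT\widehat V)_x(c').
\]
The policy plays an action attaining the maximum on the right, and adds the reward to $c'$.

The value of $\widehat V$ at the current state and counter is then a submartingale. At termination it equals $f$ of the counter, and the counter never exceeds the true stock. Since $f$ is nondecreasing, $\E^\pi_xf(c+Z)\ge\widehat V_x(c)\ge M_x(c)$. This proves (c) and the upper bound in (b).

In particular $B_x\le V_x$, so both vanish below $-2\Delta$. Moreover, $M_x=1$ wherever $B_x=1$. By induction on $x$, we have $B_x(c)=1$ whenever some policy guarantees $c+Z\ge\Delta$. Thus all the jumps of $B_x$ lie in $[-2\Delta,2\Delta]$.

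\paragraph{A concave potential.}
For $y\in\RR^m$, let
\[
\Psi(y)=\frac1m\sum_{i=1}^m\psi(y_i),\qquad\psi(u)=u+\theta u(1-u).
\]
On $[-1,2]^m$, the function $\Psi$ is nondecreasing, $2$-Lipschitz and at least $-2$. On $[0,1]^m$, it exceeds the mean of the coordinates by an amount between $0$ and $\theta/4$. Define the allowances
\[
e_{x,j}=62\theta(J+1-j)+\zeta_x+2\sum_{x'<x}\zeta_{x'}.
\]
They satisfy $e_{x,j}\le62\theta m^2+4\eta$. For every successor $x^+$ of $x$, they also satisfy $e_{x,j}\ge e_{x^+,j}+\zeta_{x^+}+\zeta_x$.

We prove two statements by induction on $x$. First, for every patch $(z,P,W)$ of $x$ at scale $j$, and every $c$ with $|c-z|\le w$,
\begin{equation}\label{eq:A}
V_x(c-m)\le\Psi(P[c])+\eta\cosh\frac{c-z}\tau+e_{x,j}.
\end{equation}
Second, at every scale $j\le J$ and for every $c$,
\begin{equation}\label{eq:B}
V_x(c-m)\le\Psi(SB_x[c])+20\eta+e_{x,j}-\theta\,\one\{x\text{ is flat at }c\}.
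\end{equation}

\paragraph{Proof of \eqref{eq:A}.}
If $x$ is terminal, then $P=T_zf$, and
\[
P(c+t_i)\ge Sf(c+t_i)-4\eta\ge f(c-m)-5\eta.
\]
This suffices, because $e_{x,j}\ge10\eta$. If $|c-z|\ge w/2$, the hyperbolic cosine term is at least $4$, which also suffices.

In the remaining case, let $a$ be an optimal action at stock $c-m$. Then $V_x(c-m)=\E V_{X^+}(c+R-m)$. Run the experiment of Lemma~\ref{lem:reset}. When we continue, apply \eqref{eq:A} at $X^+$. When we reset, apply \eqref{eq:B} at $X^+$, together with $SB_{X^+}[c+R]\le Y[c]+6\eta$. Using the first bound in \eqref{eq:cosh}, we get
\begin{equation}\label{eq:step}
V_x(c-m)\le\E\Psi(Y[c])+\eta\cosh\frac{c-z}\tau+e_{x,j}+32\eta q-\theta\varphi-\E\zeta.
\end{equation}

Since $\psi$ is quadratic and $\E Y=Q_a$, we have the identity
\[
\Psi(P[c])-\E\Psi(Y[c])=\frac1m\sum_i\psi'\big(P(c+t_i)\big)\,(P-Q_a)(c+t_i)+\frac\theta m\sum_i\E\big[(Y-P)(c+t_i)^2\big].
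\]
On $[-1,2]$ we have $|\psi'-1|\le3\theta$. By Dominance, the first term is therefore at least $(\frac34-9m\theta)\rho_a\ge\rho_a/2$. By \eqref{eq:shift}, the second is at least $\frac\theta{2m}\E d^2$. Hence
\begin{equation}\label{eq:gain}
\E\Psi(Y[c])\le\Psi(P[c])-\frac{\rho_a}2-\frac\theta{2m}\E d^2.
\end{equation}

On the other hand, Lemma~\ref{lem:reset} and the identity $\eta/(\theta\tau)^2=\theta/m^2$ give
\begin{equation}\label{eq:pay}
32\eta q\le64\eta\varphi+\frac{C\theta}{m^2}\big(\rho_a+\E d^2+\E\zeta\big)
\le\theta\varphi+\frac{\rho_a}2+\frac\theta{2m}\E d^2+\E\zeta.
\end{equation}
Substituting \eqref{eq:gain} and \eqref{eq:pay} into \eqref{eq:step} proves \eqref{eq:A}.

\paragraph{Proof of \eqref{eq:B}.}
We use descending induction on $j$. To compare scales, let $y=s_j(c-m)$ be the stock in the original units. With $B_x$ also in the original units, $U_x(c)$ equals
\[
\Lambda_j(y)=\frac1m\sum_i\int\sigma\Big(\frac{y-t}{s_j}+m+t_i\Big)\dd B_x(t).
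\]
The derivative $U_x'(c)$ is the same expression with $\sigma'$ in place of $\sigma$.

\emph{Case 1: $j=J$.} If $y<-2\Delta$, the value at $y$ is zero. Otherwise $(y-t)/s_J\ge-1$ at every jump $t$ of $B_x$, so $\Lambda_J(y)\ge\sigma(m-\frac32)\ge1-\theta$. In both situations \eqref{eq:B} holds, since $e_{x,J}\ge2\theta$.

\emph{Case 2: $j<J$ and $x$ is not flat at $c$.} Some level is within $\theta\tau/4$ of $U_x(c)$. By \eqref{eq:cover}, there is a patch with $|c-z|\le\tau/2$. Lemma~\ref{lem:inv}(a) and (d) give $P[c]\le SB_x[c]+9\eta$. So \eqref{eq:B} follows from \eqref{eq:A}.

\emph{Case 3: $j<J$ and $x$ is flat at $c$.} For every real $u$,
\[
\sigma\Big(\frac{mu}{m+1}+m+t_i\Big)\le\sigma(u+m+t_i)+20\,\sigma'(u+m+t_i)+e^{-m}.
\]
This is clear for $u\ge0$. For $u\le-3m$, the left side is at most $e^{-m}$. For $-3m\le u\le0$, the two arguments differ by at most $3$, and $\sigma(v+3)-\sigma(v)\le(e^3-1)\sigma'(v)$ for every $v$.

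Integrating with $u=(y-t)/s_j$ and using flatness, we obtain $\Lambda_{j+1}(y)\le\Lambda_j(y)+60\theta+e^{-m}$. By \eqref{eq:B} at scale $j+1$, the value at $y$ is at most
\[
\Lambda_{j+1}(y)+\frac\theta4+20\eta+e_{x,j+1}\le\Lambda_j(y)+61\theta+e_{x,j+1}\le\Psi(SB_x[c])+e_{x,j}-\theta.
\]
This completes both inductions.

\paragraph{The lower bound.}
Since $\delta=3ms_0$, we have $\Lambda_0(y)\le B_x(y+\delta)+e^{-m}$. Apply \eqref{eq:B} at scale $0$, and use $B_x\le M_x+2\eta$. In the original units, this gives
\[
V_x(y)\le M_x(y+\delta)+62\theta m^2+\frac\theta4+27\eta\le M_x(y+\delta)+\eps-\eta.
\]
The remaining $\eta$ covers the rounding of $f$, and (b) follows.

\paragraph{Size and running time.}
A state has at most $4J/(\theta\tau)=O(m^{11}/\eps)$ patches. Each contains $O(mK)=O(m^3/\eta)$ numbers, and $M_x$ contains $1/\eta$ numbers. The total is $O(\eps^{-4}m^{37})$, which proves (a).

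Suppose that $n_x$ transitions leave $x$. Then $B_x$ has at most $n_x/\eta$ jumps and is obtained by sorting. For a step function, the coefficients of $T_z$ and $\Phi_z$ are explicit sums over its jumps. The point $z^\circ$ is found in $O(m)$ bisection steps, because the jumps lie in $[-2\Delta,2\Delta]$ and $U_x'\le1/4$. The center is found in $O(\log(x/\eta))$ steps. Each step, and the final construction of each patch, costs $n_x\,\mathrm{poly}(m/\eps)$ operations. Finally, $\Gamma_x$ has $n_x\,\mathrm{poly}(m/\eps)$ points. All terminal states can share the summary of state $1$. Summing over the states proves (d). \qed

\section{Proofs of the corollaries}

\subsection{Proof of Corollary~\ref{cor:quant}}

(a) Take $f=\one_{[0,\infty)}$, and let $c$ be the smallest number with $M_x(c)\ge1-\alpha-\eps$. If $V_x(-b)\ge1-\alpha$, then $M_x(\delta-b)\ge1-\alpha-\eps$, so $-c\ge b-\delta$. Hence $-c\ge b^*_\alpha-\delta$. The policy started with counter $c$ satisfies $\PP(Z\ge-c)\ge1-\alpha-\eps$.

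(b) Run Hedge~\cite{freund97} on the $n$ constraints. For losses in $[-1,1]$, its average regret after $T$ rounds is $O(\sqrt{\log(2n)/T})$. Given its weights $(\omega_k)$, apply Theorem~\ref{th:main} to $f=\sum_k\omega_k\one_{[b_k,\infty)}$, and start the policy with counter $\delta$. By feasibility, this policy satisfies
\[
\sum_k\omega_k\big(\PP(Z\ge b_k-\delta)-\alpha_k\big)\ge-\eps.
\]
Simulate one trajectory, and give constraint $k$ the loss $\one\{Z\ge b_k-\delta\}-\alpha_k$.

For a large enough $T=O(\eps^{-2}\log2n)$, the average regret is at most $\eps$. By Azuma's inequality, with probability at least $0.99$, the average losses of the $n$ constraints and of Hedge are all within $\eps$ of the averages of their conditional means. On this event, the uniform mixture of the $T$ policies meets every constraint up to $4\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:q}}

Represent each table entry by a state of an auxiliary MDP, initially terminal. Each update \eqref{eq:qlearn} creates two new states. The first has one action for each $a^+$, which leads with reward $0$ to the state representing $Q_{h+1}(x^+,a^+,\cdot)$. The second has a single action. With probability $1/n$ it leads to the first state with reward $r$. Otherwise it leads with reward $0$ to the state representing the old entry.

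By \eqref{eq:bellman}, the value of the second state is exactly the new entry. Every path contains at most $H$ nonzero rewards, so all returns lie in $[-\Delta,\Delta]$. Algorithm~\ref{alg:main} processes these states as they are created, and it needs only the summaries of the current entries. The two inequalities are then Theorem~\ref{th:main}(b).

For convergence, we use descending induction on $h$. After $n$ visits, $Q_h(x,a,\cdot)$ is the average of its $n$ targets. Replacing $Q_{h+1}$ by its limit in these targets changes the average by a Ces\`aro mean of uniform errors, which tends to zero. The empirical frequencies of the finitely many outcomes $(r,x^+)$ converge almost surely. Hence $Q_h(x,a,\cdot)$ converges uniformly to the optimal action value. \qed

\end{document}
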